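# The Exact Threshold for Variable and Lag Selection in Large Vector Auto Regressions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Song and Bickel (2011) show that a weighted Lasso selects the right variables and lags of a vector auto regression and is as efficient as an oracle, provided that its penalties already separate the relevant coefficients from the others. We determine how large the coefficients must be for any estimate to have this property. Up to a factor $1+o(1)$, the threshold is the larger of two explicit terms. Serial dependence never raises the first term, and it can raise the second. A polynomial time estimate equals the oracle least squares estimate with probability tending to one above the threshold, without an incoherence condition. Below the threshold every selector fails with probability tending to one, in a local minimax sense around any fixed stable auto regression or any panel of copies of one. A second estimate attains the optimal order of the threshold when, for a bounded number of lags, the sparsity is nearly proportional to the sample size.

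*Keywords*: Time Series, Vector Auto Regression, Variable Selection, Phase Transition, Oracle Estimator

*JEL classification*: C13, C32, C52, C55

## 1 Introduction

A forecaster with $J$ series and $P$ lags has $N=JP$ candidate regressors in each equation. Typically only a small number $s$ of them matter, and the sample size $T$ is moderate. Neighbouring lags of a persistent series resemble each other, which makes them hard to tell apart. Persistence also increases the variance of a regressor, which makes its effect easier to see. This article works out the balance between these two effects.

Our starting point is the oracle theorem of Song and Bickel (2011, Theorems 3.2 and 3.3). It gives consistent selection and oracle efficiency when the penalties are $o(T^{-1/2})$ on the true support and much larger than $T^{-1/2}$ elsewhere. These conditions involve the unknown support, and they do not say how small the coefficients may be.

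Later work has narrowed the question.

- Kock and Callot (2015) prove an oracle property for the adaptive Lasso, under signal conditions that grow with $s$.
- The bounds of Basu and Michailidis (2015) give exact selection, after thresholding, for coefficients of order $\sqrt{s\log N/T}$.
- Han, Lu and Liu (2015) obtain the order $\sqrt{\log N/T}$, multiplied by matrix $\ell_1$ norms. Fattahi, Matni and Sojoudi (2019) recover the support under incoherence.
- Krampe, Kreiss and Paparoditis (2021) and Deshpande, Javanmard and Mehrabi (2023) construct debiased estimates, which can be tested one at a time.

Zhang (2023) and Cubadda, Margaritella and Prifti (2026) study further sparse estimates. To our knowledge, none of these works identifies the exact threshold.

More is known in regression. The exact threshold for independent coordinates is given by Butucea, Ndaoud, Stepanova and Tsybakov (2018). The closest works to ours are Jin, Zhang and Zhang (2014) and Ke, Jin and Fan (2014). They obtain sharp phase diagrams for exogenous designs whose Gram matrix is sparse or can be made sparse, when the support is randomly scattered. We borrow their idea of screening first and then examining small connected components. Here the design is generated by the noise itself and the support is arbitrary, so relevant lags may cluster. This changes both the threshold and the rule that attains it.

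We make three contributions. *First*, we give sufficient conditions with explicit constants for a polynomial time estimate to equal the oracle. *Second*, we prove a matching converse, which yields the exact threshold (3.3) and shows how dependence enters it. *Third*, we show that the order $\sqrt{\log N/T}$ remains sufficient far beyond $s=\sqrt T$, with no condition on matrix $\ell_1$ norms. This saves a factor $\sqrt s$ over the guarantee for the thresholded Lasso.

Section 2 presents the model and the estimates, and Section 3 states their properties. Section 4 applies the results to a panel of persistent series. Section 5 concludes. All proofs are in the appendix.

## 2 The Model and Two Estimates

### 2.1 The Model

We observe $Y_{1-P},\dots,Y_T\in\mathbb R^J$ from
$$Y_t=B_1Y_{t-1}+\dots+B_PY_{t-P}+U_t .$$
Put $X_t=(Y_{t-1}^\top,\dots,Y_{t-P}^\top)^\top\in\mathbb R^N$. Equation $i$ reads $Y_{ti}=\beta_i^\top X_t+U_{ti}$, and the support $S_i$ of $\beta_i$ has at most $s$ elements, where $1\le s\le N$.

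We want to recover the supports of the first $J_0$ equations. The case $J_0=1$ is that of Song and Bickel's theorem, and $J_0=J$ is the whole system. Write
$$L=\log(J_0N),\qquad \ell=\log(J_0s),\qquad \Gamma=\mathsf E X_tX_t^\top,\qquad \Omega=\Gamma^{-1},\qquad \|v\|_\Gamma^2=v^\top\Gamma v .$$
Limits are taken as $T,N\to\infty$, and the model may change with $T$. The constant $K\ge3$ below is fixed.

**ASSUMPTION 2.1.** The $U_{tj}$ are independent, with mean zero, variance one and $\mathsf E\exp(U_{tj}^2/K)\le2$. The polynomial $A(z)=I-\sum_pB_pz^p$ is invertible for $|z|\le1$, and $Y$ is the causal solution. On $|z|=1$, the spectral density $f=A^{-1}(A^{-1})^*$ has its eigenvalues in $[1/K,K]$.

In particular, the eigenvalues of $\Gamma$ lie in $[1/K,K]$.

**ASSUMPTION 2.2.** One of the following holds.

(a) $s^4\log^2(NT)=o(T)$ and $\log s=o(L)$.

(b) $s^2\log^2(NT)=o(T)$, and the rows of $\Gamma$ and $\Omega$ have $\ell_1$ norm at most $K$.

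Case (a) allows dense $\Gamma$ and $\Omega$. Put $R=s$ in case (a) and $R=1$ in case (b).

### 2.2 The Screening Estimate

The estimate screens at a level adapted to the number of relevant coefficients. This lets many false candidates through. They form small isolated groups, which are then tested at a level adapted to the number of all coefficients.

Fix $\varepsilon\in(0,1)$ and define the constants
$$\gamma=\frac{\varepsilon}{10K},\qquad k=\Big\lceil \frac{40K^2}{\gamma^2}\Big\rceil,\qquad m=k\lceil16K^2k^2+1\rceil,\qquad \delta=\frac{\gamma}{13Km^{3/2}} .$$
Define also
$$\omega=\min\Big\{L,\Big(\frac{\sqrt T}{sR\log(NT)}\Big)^{1/5}\Big\},\qquad \eta=\frac1{\omega s},\qquad j_0=\lfloor\log_2\omega\rfloor,\qquad r=K\omega^2R .$$
Under Assumption 2.2, $\omega\to\infty$. Let $G^0$ be the average of $X_tX_t^\top$ over the first $T_0=\lceil T/\omega\rceil$ dates, and let $G$ be the average over the remaining $n=T-T_0$ dates.

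**(1) Pilot.** Put $H_{ab}=G^0_{ab}\mathbf 1\{|G^0_{ab}|>\eta\}$, and join $a\neq b$ by an edge when $|H_{ab}|>\delta$. For each $a$, minimize $w^\top G^0w$ over $w\in\mathbb R^N$ and $\eta_a\in\{2^{-j}\eta:0\le j<j_0\}$, subject to
$$|G^0w-e_a|_\infty\le2\eta_a,\qquad \eta_a|w|_1\le K/j_0,\qquad |w|_1\le r .$$
Call the minimizer $w_a$ and the minimum $\sigma_a^2$.

The remaining steps are carried out for each equation $i\le J_0$.

**(2) Debiasing.** Put $u=n^{-1/2}\sum_{t>T_0}X_tY_{ti}$. Let $\tilde\theta$ minimize $|\theta|_1$ subject to $|u-G\theta|_\infty\le3\sqrt{KL}$. Put
$$z_a=\tilde\theta_a+w_a^\top(u-G\tilde\theta),\qquad g=u-G\tilde\theta+H\tilde\theta .$$

**(3) Screening.** Let $Z=\{a:|z_a|>(\sqrt{2\ell}+2\gamma\sqrt L)\sigma_a\}$.

**(4) Cleaning.** Call a connected component $D$ of $Z$ *isolated* if $|D|<m$ and $\sum_{b\in Z\setminus D}|H_{ab}|\le3m\delta$ for every $a\in D$. For such a component put
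$$Q(D)=\big|H_{DD}^{-1/2}\big(g_D-H_{D,Z\setminus D}\,z_{Z\setminus D}\big)\big|_2 .$$
Remove simultaneously all isolated components with $Q(D)\le\sqrt{2L}+3\gamma\sqrt L$. What remains of $Z$ is $\hat S_i$.

**(5) Refitting.** Let $\hat\beta_i$ be the least squares estimate on $\hat S_i$, computed from all $T$ dates.

If a step is undefined, return zero. The procedure needs only linear and convex quadratic programs and a search for connected components, so it runs in polynomial time. Step (2) uses the Dantzig selector of Candès and Tao (2007) and the debiasing of Zhang and Zhang (2014) and Javanmard and Montanari (2014). The search over $\eta_a$ in step (1) serves to keep the screening errors nearly uncorrelated when $\Omega$ is dense.

### 2.3 The Iterated Estimate

This estimate is meant for larger $s$, and it does not use the value of $s$. Put $L'=\log(NT)$, and let $C_1,\dots,C_4$ be large constants depending on $K$. With $M=\lceil C_1\log T\rceil$, take $2M$ short blocks of $\lfloor T/(8M)\rfloor$ dates and one long block of $\lfloor T/4\rfloor$ dates. Separate the blocks by gaps of $P\lceil C_2L'\rceil$ dates.

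For a block and an equation $i$, the *score* at $b$ is the block average of $X_t(Y_{ti}-b^\top X_t)$.

**(1)** Start at $b^0=0$. For $0\le j<M$, add to $b^j$ the score at $b^j$ on a new short block, divided by $K$. Soft threshold the result at $\lambda_1/K$, where $\lambda_1=C_3\sqrt{ML'/T}$, to obtain $b^{j+1}$. Put $\tilde\beta=b^M$.

**(2)** Let $\hat g$ be the score at $\tilde\beta$ on the long block, and let $G_0,\dots,G_{M-1}$ be the Gram matrices of the unused short blocks. Start at $c^0=\tilde\beta$, iterate
$$c^{j+1}=\psi\big(c^j+K^{-1}\{\hat g-G_j(c^j-\tilde\beta)\}\big),$$
and return $c^M$.

Here $\psi$ acts on each coordinate. With $\tau=C_4\sqrt{L'/T}$, it is the odd continuous function that vanishes on $[0,2\tau]$, equals the identity on $[4K^2\tau,\infty)$ and is linear in between. This is the firm thresholding of Gao and Bruce (1997).

## 3 Properties of the Estimates

### 3.1 Selection and the Oracle Property

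Write $\beta_{i,D}$ for $\beta_i$ with the coordinates outside $D$ set to zero.

**THEOREM 3.1.** Let Assumptions 2.1 and 2.2 hold. Suppose that, for every $i\le J_0$,
$$\sqrt T\,|\beta_{ia}|/\sqrt{\Omega_{aa}}\ \ge\ (1+\varepsilon)\,2\sqrt{2\ell}\qquad\text{for all }a\in S_i,\tag{3.1}$$
$$\sqrt T\,\|\beta_{i,D}\|_\Gamma\ \ge\ (1+\varepsilon)\big(\sqrt{2L}+\sqrt{2\ell}\big)\qquad\text{for all nonempty }D\subseteq S_i.\tag{3.2}$$
Then the screening estimate satisfies
$$\mathsf P(\hat S_i=S_i\text{ for all }i\le J_0)\to1 .$$
For each such equation, with $S=S_i$ and any deterministic nonzero $w\in\mathbb R^S$,
$$\frac1T\sum_{t=1}^T\{X_t^\top(\hat\beta_i-\beta_i)\}^2=O_p\Big(\frac sT\Big),\qquad \frac{\sqrt T\,w^\top(\hat\beta_i-\beta_i)_S}{(w^\top\Gamma_{SS}^{-1}w)^{1/2}}\ \xrightarrow{d}\ \mathrm N(0,1).$$

No tuning parameter depends on the location of the support, and $N$ may grow faster than any power of $T$. The prediction error carries neither the logarithm nor the dependence factor of Song and Bickel's Theorem 3.1.

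### 3.2 How Much Does Dependence Matter?

Define
$$d_0=\min\{\|v\|_\Gamma: v\ne0,\ |v_a|\ge1\text{ whenever }v_a\ne0\},$$
$$d_1=\min\{\|v\|_\Gamma: v_a=1\text{ for some }a\}=\min_a\Omega_{aa}^{-1/2}.$$
Thus $d_0$ measures how well a group of nonzero coefficients can cancel, and $d_1$ measures how well one regressor can be imitated by the others. Clearly $d_0\ge d_1$. Conditions (3.1) and (3.2) hold when every nonzero coefficient is at least $(1+\varepsilon)\mu^*$ in absolute value, where
$$\mu^*=\frac1{\sqrt T}\max\Big\{\frac{\sqrt{2L}+\sqrt{2\ell}}{d_0},\ \frac{2\sqrt{2\ell}}{d_1}\Big\}.\tag{3.3}$$

This value cannot be lowered. Fix any stable VAR of dimension $q$ and order $p$, and call it a *sector*. Let $A^0$ be the system of $J/q$ independent copies of the sector, with $P\ge p$. A single copy is allowed, so every stable univariate auto regression is included.

For a matrix series $F(z)=\sum_hF_hz^h$, let $\|F\|_\bullet$ be the largest row or column sum of $\sum_h|F_h|$, with absolute values taken entrywise. Let $\mathcal A(\mu)$ consist of the stationary VAR($P$) models with $U_t\sim\mathrm N(0,I)$ such that

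- $\|A-A^0\|_\bullet\le1/L$;
- each equation has at most $s$ nonzero coefficients;
- each nonzero coefficient is at least $\mu$ in absolute value.

**THEOREM 3.2.** Suppose that $s\to\infty$, $s^2\log^3(NT)=o(T)$ and $P=o(T)$. Compute $\mu^*$ at $A^0$, and fix $\varepsilon\in(0,1)$.

(i) The screening estimate, run in case (b) with margin $\varepsilon/2$ and a large enough $K$, recovers $S_1,\dots,S_{J_0}$ with probability tending to one, uniformly over $\mathcal A((1+\varepsilon)\mu^*)$.

(ii) For every selector, even one that knows $A^0$,
$$\inf_{A\in\mathcal A((1-\varepsilon)\mu^*)}\mathsf P_A(\hat S_i=S_i\text{ for all }i\le J_0)\to0 .$$

The two terms of (3.3) respond differently to dependence. We always have $d_0\ge1$, because the innovation of the most recent lag used by $v$ contributes at least one to the variance of $v^\top X_t$. So the first term never exceeds its value for white noise.

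For a model of order $p$ fitted with $P\ge2p+1$ lags,
$$d_1^{-2}=1+\max_j\sum_{h,i}B_{h,ij}^2 .\tag{3.4}$$
To see this, factor the Gaussian density of $X_t$ into transition densities. A value of series $j$ with $p$ earlier and $p$ later dates inside the window has precision $1+\sum_{h,i}B_{h,ij}^2$. Other values of that series have no larger precision, since enlarging the window can only reduce a conditional variance. So the second term grows with the strength of the dynamics.

A natural benchmark is to test each debiased coordinate at the Bonferroni level $\sqrt{2L}$. The resulting sufficient signal size is
$$\mu^{\rm Bon}=(\sqrt{2L}+\sqrt{2\ell})/(d_1\sqrt T).$$
This exceeds $\mu^*$ whenever $d_0>d_1$ and $\ell<L$. When $\ell=o(L)$ and $P\ge 2p+1$, the ratio of the corresponding sample sizes is at least the quantity in (3.4), which can be arbitrarily large.

### 3.3 Many Relevant Coefficients

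**THEOREM 3.3.** Let Assumption 2.1 hold with Gaussian innovations. There is a constant $C$, depending only on $K$, with the following property. Suppose that
$$T\ge CPs\log^3(NT),$$
and that every nonzero coefficient is at least $C\sqrt{\log(NT)/T}$ in absolute value. Then, with probability at least $1-1/T$, the iterated estimate recovers all $J$ supports, and every coefficient is estimated to within $C\sqrt{\log(NT)/T}$.

When $s$ grows like a power of $T$, we have $\log(NT)\asymp L$. The classes in Theorem 3.2 increase with $s$, so its part (ii) shows that this order of the signal is optimal.

For exogenous designs, conclusions of this kind are known for concave penalties and iterative thresholding (Zhang, 2010; Ndaoud, 2020). Those arguments compare the estimate with an oracle and control the oracle conditionally on the design. We keep the comparison, and use separate blocks in place of the conditioning, which is unavailable in an auto regression.

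## 4 Application

Let each baseline series be an AR(1) with coefficient $\phi$, and let $P\ge3$. By (3.4), $d_1^{-2}=1+\phi^2$. We claim that
$$d_0^{-2}=\max\{1-\phi^2,\ (1+|\phi|)/2\}.$$

It suffices to consider one series and, after alternating the signs of $v$, the case $\phi\ge0$. Number the lags so that the first and last nonzero entries of $v$ are $v_0$ and $v_h$. Put $x_{-1}=0$ and $x_j=\phi x_{j-1}+v_j$. Then
$$\|v\|_\Gamma^2=\sum_{j<h}x_j^2+\frac{x_h^2}{1-\phi^2},\qquad |x_0|\ge1,\qquad |x_h|+\phi|x_{h-1}|\ge1 .$$
For $h=0$ the minimum is $1/(1-\phi^2)$. For $h=1$ it is $2/(1+\phi)$, attained at $v=(1,-1)$, because $x^2+(1-\phi x)_+^2/(1-\phi^2)$ increases on $x\ge1$. For $h\ge2$ the Cauchy–Schwarz inequality gives $x_{h-1}^2+x_h^2/(1-\phi^2)\ge1$, so the total is at least $2$. This proves the claim.

The exact threshold is therefore given by
$$T\mu^{*2}=\max\Big\{\max\Big(1-\phi^2,\frac{1+|\phi|}2\Big)\big(\sqrt{2L}+\sqrt{2\ell}\big)^2,\ \ 8(1+\phi^2)\ell\Big\}.$$
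Table 1 evaluates it for a wide panel, with $P$ and $s$ of order $J^{o(1)}$.

| | $\phi=0$ | $\phi=0.5$ | $\phi=0.9$ |
|---|---|---|---|
| One equation, exact threshold | 2.00 | 1.50 | 1.90 |
| One equation, Bonferroni benchmark | 2.00 | 2.50 | 3.62 |
| All equations, exact threshold | 11.66 | 10.00 | 14.48 |
| All equations, Bonferroni benchmark | 11.66 | 14.57 | 21.10 |

*Table 1: Limits of $T\mu^2/\log J$.*

For one equation, persistence makes selection easier than it is for white noise. For the whole system, moderate persistence helps and strong persistence hurts.

## 5 Concluding Remarks and Discussions

The oracle property requires both that groups of relevant coefficients be detected and that each coefficient be distinguished from its neighbours. Formula (3.3) gives the exact price of each task.

Several questions remain. The screening estimate takes $s$ and $K$ as inputs, and its constants were chosen for the proof rather than for practice. The converse is proved around replicated sectors. In a heterogeneous panel, where the least favourable patterns may be rare, (3.3) is sufficient but need not be necessary. Beyond Assumption 2.2 we obtain the optimal order under the conditions of Theorem 3.3, but not the constant. Finally, we assume sub-Gaussian innovations, whereas Song and Bickel assume four moments.

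## 6 Appendix

Below, $C$ and $c$ are positive constants that may depend on $K$, $\varepsilon$ and the sector. All $o(\cdot)$ terms are uniform over equations and coordinates.

We use the Hanson–Wright inequality (Rudelson and Vershynin, 2013). For a vector $U$ with coordinates as in Assumption 2.1 and a deterministic matrix $W$,
$$|U^\top WU-\mathsf EU^\top WU|\le C(\|W\|_F\sqrt x+\|W\|x)$$
with probability at least $1-2e^{-x}$.

**LEMMA 6.1.** Let $G$ be the Gram matrix of $n$ consecutive dates, and let $v,w$ be deterministic. Each of the following bounds holds with probability at least $1-2e^{-x}$.

(i) If $x\min(P,|\mathrm{supp}\,v|)\le n$, then $|e_a^\top(G-\Gamma)v|\le C|v|_2\sqrt{x/n}$.

(ii) If $Px\le n$, then $|w^\top(G-\Gamma)v|\le C|w|_2|v|_2\sqrt{Px/n}$.

(iii) If $Px\le n$, then $|n^{-1}\sum_tw^\top X_tU_{ti}|\le C|w|_2\sqrt{x/n}$.

**Proof.** Write the $n$ values of $v^\top X_t$ as $W_vU$. This series has variance at most $K|v|_2^2$ and spectral density at most $K\min(P,|\mathrm{supp}\,v|)|v|_2^2$. These two quantities bound $\|W_v\|_F^2/n$ and $\|W_v\|^2$, respectively. For the series $U_{ti}$ both bounds equal one. Apply the Hanson–Wright inequality, using $\|W^\top W'\|_F\le\|W\|\,\|W'\|_F$. Infinite sums are handled by truncation. $\square$

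By Lemma 6.1(i) and a union bound, the event $\mathcal G$ on which
$$|G^0-\Gamma|_\infty,\ |G-\Gamma|_\infty\le\lambda_0:=C\sqrt{\omega/T}\,\log(NT),\qquad \max_{t,a}|X_{ta}|\le C\sqrt{\log(NT)}$$
has probability tending to one. Here $|\cdot|_\infty$ is the largest absolute entry. The choice of $\omega$ gives $\omega^4sR\lambda_0\to0$, so
$$r\lambda_0=o(\eta/\omega),\qquad r^2\lambda_0=o(1).\tag{6.1}$$

**LEMMA 6.2.** Suppose that $|G^0-\Gamma|_\infty\le\lambda_0$ and $T$ is large. Then step (1) of Section 2.2 is feasible. With $V_{ab}=w_a^\top\Gamma w_b$,
$$|\Gamma w_a-e_a|_\infty\le3\eta_a,\qquad \sigma_a^2=V_{aa}+o(1),\qquad K^{-1}-o(1)\le V_{aa}\le\Omega_{aa}+o(1).$$
Moreover, any $m$ distinct indices include $k$ indices with $|V_{ab}|\le1/k$ for every pair $a\neq b$.

**Proof.** We first find a feasible $w$ with $w^\top\Gamma w\le\Omega_{aa}$. In case (b), take $w=\Omega e_a$ and $\eta_a=\eta$.

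In case (a), let $w(x)$ attain
$$\Psi(x)=\max_w\{2e_a^\top w-w^\top\Gamma w-2x|w|_1\}\in[0,\Omega_{aa}].$$
The optimality conditions give $|\Gamma w(x)-e_a|_\infty\le x$ and $w(x)^\top\Gamma w(x)=\Psi(x)$. Also $\Psi(x/2)\ge \Psi(x)+x|w(x)|_1$. Summing over the $j_0$ allowed values of $\eta_a$ shows that one of them has $x|w(x)|_1\le K/j_0$. Since $x\ge\eta/\omega$, this vector has $\ell_1$ norm at most $r$.

In both cases (6.1) gives feasibility. It also transfers the constraint and the objective between $G^0$ and $\Gamma$ for every feasible vector. This proves the displayed bounds, apart from the lower bound on $V_{aa}$. That bound follows from $(1-3\eta)^2\le(\Gamma w_a)_a^2\le\Gamma_{aa}V_{aa}$.

If $\eta_a\le\eta_b$, then
$$|V_{ab}-(w_b)_a|\le3\eta_a|w_b|_1\le3K/j_0=o(1).$$
Draw an arrow from $b$ to $a\neq b$ when $|(w_b)_a|>1/(2k)$. Any two indices with no arrow between them satisfy $|V_{ab}|\le1/k$. Since $|w_b|_2^2\le2K^2$, at most $8K^2k^2$ arrows leave each index. Every subgraph therefore has a vertex of degree at most $16K^2k^2$, and the graph can be coloured with $m/k$ colours. Among any $m$ indices, $k$ share a colour. $\square$

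**Proof of Theorem 3.1.** Condition on the innovations up to time $T_0$, and assume $|G^0-\Gamma|_\infty\le\lambda_0$. Then $H$, the graph and the vectors $w_a$ are fixed. All probability bounds in Steps 1–4 refer to events intersected with $\mathcal G$. We drop the index $i$ and put
$$\theta=\sqrt n\,\beta,\qquad \xi=n^{-1/2}\sum_{t>T_0}X_tU_{ti},\qquad \zeta_a=w_a^\top\xi .$$
Thus $u=G\theta+\xi$.

*Step 1: a tail bound.* Let $w$ be fixed, with $|w|_1\le Cr$ and $w^\top\Gamma w\le v+o(1)$, where $v\ge c$. Then, for $0\le x\le C\sqrt L$,
$$\mathsf P(w^\top\xi>x\sqrt v)\le\exp\{-x^2/2+o(L)\}.\tag{6.2}$$
Indeed, $\log\mathsf Ee^{yU_{ti}}\le y^2(1+C|y|)/2$ for $|y|\le1$. The variables $y_t=xw^\top X_t/\sqrt{nv}$ are predictable. On $\mathcal G$, (6.1) gives
$$\max_t|y_t|\le Cr\log(NT)/\sqrt T=o(1),\qquad \sum_ty_t^2\le x^2(1+o(1)).$$
Set $y_t$ to zero whenever it exceeds the first bound. Markov's inequality for the exponential supermartingale of $\sum_ty_tU_{ti}$ then gives (6.2).

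*Step 2: expansions.* By (6.2), with probability tending to one, $|\xi|_\infty$ and $|\zeta|_\infty$ are at most $2.5\sqrt{KL}$ in all equations. Then $\theta$ is feasible in step (2) of the algorithm. Hence $\Delta=\tilde\theta-\theta$ satisfies $|\Delta|_1\le2\sqrt s|\Delta|_2$ and
$$\{(4Ks)^{-1}-\lambda_0\}|\Delta|_1^2\le\Delta^\top G\Delta\le6\sqrt{KL}\,|\Delta|_1 .$$
Thus $|\Delta|_1\le Cs\sqrt L$. Since $|Gw_a-e_a|_\infty\le4\eta$ and $|H-G|_\infty\le2\eta$, we obtain, coordinatewise,
$$z=\theta+\zeta+o(\sqrt L),\qquad g=H\theta+\xi+o(\sqrt L).\tag{6.3}$$

Condition (3.2) for singletons gives $\sqrt T|\beta_a|/\sqrt{\Omega_{aa}}\ge\sqrt{2L}/K$. Average this with (3.1), with weights $\varepsilon/(1+\varepsilon)$ and $1/(1+\varepsilon)$. By Lemma 6.2 and $n/T\to1$,
$$|\theta_a|/\sigma_a\ge2\sqrt{2\ell}+6\gamma\sqrt L\qquad(a\in S).\tag{6.4}$$

*Step 3: where the noise is large.* Because $\lambda_0\le\eta/2$, we have $|H_{ab}|\le2|\Gamma_{ab}|$. The rows of $H$ therefore have $\ell_2$ norm at most $2K$, and the graph has bounded degree. Each index belongs to a bounded number of connected sets of size at most $m$.

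Let $\Lambda$ be the largest $\ell_1$ norm of a row of $H$. It is at most $4K^2/\eta$ in case (a) and at most $2K$ in case (b). In both cases $\Lambda\le e^{o(L)}$. Define
$$F=\{a:|\zeta_a|>(\sqrt{2\ell}+\gamma\sqrt L)\sigma_a\},\qquad S^+=S\cup\Big\{a:\sum_{b\in S}|H_{ab}|>\delta\Big\}.$$
Let $\mathcal N$ be the set of indices within graph distance $m$ of $S^+$. This is a fixed set of size at most $Cs(1+\Lambda/\delta)\le se^{o(L)}$.

Every fixed set $D$ of $m$ indices satisfies
$$\mathsf P(D\subseteq F)\le e^{-3L}.\tag{6.5}$$
To see this, choose $k$ indices of $D$ by Lemma 6.2. If they all lie in $F$, one of the $2^k$ signed sums $w=\sum\pm w_a$ has $w^\top\xi>k\gamma\sqrt{L/(2K)}$. Each such sum has $w^\top\Gamma w\le3Kk$. Now apply (6.2) with $x^2=k\gamma^2L/(6K^2)\ge20L/3$.

With probability tending to one, the following four statements hold in all $J_0$ equations.

**(E1)** $F\cap\mathcal N=\varnothing$. By (6.2), the probability of failure is at most $J_0s\exp\{-\ell-\gamma^2L/2+o(L)\}$, which tends to zero.

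**(E2)** $F$ contains no connected set of size $m$. There are at most $Ce^L$ such sets over all equations, so (6.5) applies.

**(E3)** For every $a$, $\sum_{b\in F}p_{ab}<2m\delta$, where $p_{ab}=|H_{ab}|\mathbf 1\{|H_{ab}|\le\delta\}$. If this fails at $a$, the sum of $p_{ab_1}\cdots p_{ab_m}$ over ordered tuples of distinct elements of $F$ is at least $(m\delta)^m$. By (6.5), its expectation on $\mathcal G$ is at most $\Lambda^me^{-3L}$. Use Markov's inequality and a union bound over the $e^L$ pairs $(i,a)$.

**(E4)** For every connected $D$ with $|D|<m$,
$$|\Gamma_{DD}^{-1/2}\xi_D|_2\le\sqrt{2L}+\gamma\sqrt L .$$
If $D\subseteq S$, the bound improves to $\sqrt{2\ell}+\gamma\sqrt L$. Indeed, the norm is at most $1+\gamma/4$ times the maximum of $w^\top\xi$ over a net of bounded size with $w^\top\Gamma w=1$. There are at most $Ce^L$ sets in the first case and $Ce^\ell$ in the second. Apply (6.2) with $x=\sqrt{2L}+\gamma\sqrt L/2$ and $x=\sqrt{2\ell}+\gamma\sqrt L/2$, respectively.

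*Step 4: selection.* By (6.3), (6.4) and (E1),
$$Z\setminus S\subseteq F,\qquad Z\cap\mathcal N=S .$$
Let $a\in Z\setminus S$, and let $D$ be its component in $Z$. Since $a\notin\mathcal N$, no index within distance $m$ of $a$ lies in $S^+$. If $|D|\ge m$, a connected subset of size $m$ containing $a$ would lie in $F$, contrary to (E2). Hence $|D|<m$ and $D\cap S^+=\varnothing$.

For $c\in D$ and $b\in Z\setminus D$ we have $|H_{cb}|\le\delta$. By (E3) and $c\notin S^+$, these entries sum over $b$ to at most $2m\delta+\delta$. So every component that contains a false candidate is isolated and is disjoint from $S$. All other components lie inside $S$.

Now let $D$ be any isolated component. Since $S\subseteq Z$, (6.3) gives
$$g_D-H_{D,Z\setminus D}z_{Z\setminus D}=H_{DD}\theta_D+\xi_D-H_{D,Z\setminus D}(z-\theta)_{Z\setminus D}+o(\sqrt L).$$
We have $H_{DD}=\Gamma_{DD}+o(1)$ and $|z-\theta|_\infty\le3\sqrt{KL}$. The last two terms therefore change $Q(D)$ by at most
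$$\sqrt{2Km}\cdot3m\delta\cdot3\sqrt{KL}+o(\sqrt L)\le\gamma\sqrt L .$$
If $D\cap S=\varnothing$, (E4) gives $Q(D)\le\sqrt{2L}+(2\gamma+o(1))\sqrt L$, and $D$ is removed. If $D\subseteq S$, (3.2) and (E4) give
$$Q(D)\ge(1+\varepsilon)\sqrt{2L}-(2\gamma+o(1))\sqrt L>\sqrt{2L}+3\gamma\sqrt L,$$
and $D$ is kept. Hence $\hat S=S$.

*Step 5: the oracle.* It remains to treat the least squares estimate $\beta^\circ$ on $S$. Remove the conditioning, and let $G$ and $\xi$ now refer to all $T$ dates. Then $\sqrt T(\beta^\circ-\beta)_S=G_{SS}^{-1}\xi_S$.

Lemma 6.1(i) gives $\|G_{SS}-\Gamma_{SS}\|=o_p(1)$, and $\mathsf E|\xi_S|_2^2\le Ks$. This yields the prediction bound and $\sqrt T|\beta^\circ-\beta|_1=O_p(s)$.

Scale $w$ so that $v=\Gamma_{SS}^{-1}w$, extended by zeros, has $\|v\|_\Gamma=1$. Then
$$\sqrt T\,w^\top(\beta^\circ-\beta)_S=v^\top\xi-\sqrt T\,v^\top(G-\Gamma)(\beta^\circ-\beta).$$
By Lemma 6.1(i), the last term is $O_p(s\sqrt{L/T})=o_p(1)$. The first term is a martingale with conditional variance $v^\top Gv\to1$ in probability. The fourth moments of its increments sum to $O(1/T)$. The martingale central limit theorem completes the proof. $\square$

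**Proof of Theorem 3.2.** Write $\Gamma^0$ for the covariance of $X_t$ under $A^0$.

(i) The norm $\|\cdot\|_\bullet$ is submultiplicative and dominates the operator norm on the unit circle. Also $\|(A^0)^{-1}\|_\bullet\le C$. A Neumann series shows that, for large $T$, every $A$ with $\|A-A^0\|_\bullet\le1/L$ is stable and satisfies Assumption 2.1, and that
$$\max_a\sum_b|\Gamma_{ab}-\Gamma^0_{ab}|\le C\|A-A^0\|_\bullet .\tag{6.6}$$
The rows of $\Gamma^0$ have bounded $\ell_1$ norm. So do those of its inverse, which have at most $q(2p+1)$ nonzero entries by the Markov property. A second Neumann series gives Assumption 2.2(b). By (6.6), $d_0$ and $d_1$ differ from their baseline values by factors $1+o(1)$. Theorem 3.1 therefore applies along every sequence of models in the class.

(ii) We construct a finite family of models with distinct supports. Under each member, with probability tending to one, another member has a far larger likelihood.

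*Step 1: the family.* Passing to a subsequence, assume that $P$ is constant or tends to infinity, and that the same term always attains the maximum in (3.3). Call these Case 0 and Case 1, according to whether the term involves $d_0$ or $d_1$. In Case 1, $\ell\ge cL$.

The baseline values of $d_0,d_1$ depend only on $P$, are nonincreasing in $P$, and are bounded away from zero. Hence there is a fixed vector $v$, supported on one sector and on lags $1,\dots,p_1$ with $p\le p_1\le P$, such that for large $T$:

- in Case 0, its nonzero entries are at least one in absolute value, and $0<\|v\|_{\Gamma^0}\le(1+\varepsilon/2)d_0$;
- in Case 1, $v_a=1$ for some $a$, and $\|v\|_{\Gamma^0}\le(1+\varepsilon/2)d_1$.

Put $\mu=(1-\varepsilon)\mu^*$ and $d=\sqrt T\mu\|v\|_{\Gamma^0}$. Then $d\asymp\sqrt L$, and
$$d\le(1-\varepsilon/2)(\sqrt{2L}+\sqrt{2\ell})\ \text{ in Case 0},\qquad d\le(1-\varepsilon/2)\,2\sqrt{2\ell}\ \text{ in Case 1}.\tag{6.7}$$

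Let $h=p_1+\lceil L\rceil$. A *slot* is a sector together with a window of lags $jh+1,\dots,jh+p_1$ inside $\{1,\dots,P\}$. There are $n_0\ge cN/L$ slots. A *cell* is a pair of an equation $i\le J_0$ and a slot, other than the first slot of that equation's own sector. Put
$$\kappa=\Big\lfloor\frac{\min(s,n_0)}{4qp_1}\Big\rfloor,\qquad n_1=\Big\lfloor\frac{\kappa J_0}{4q}\Big\rfloor .$$
Then $n_1\to\infty$ and $\log n_1=\ell+o(L)$.

A *configuration* is a set of $n_1$ cells, with at most $\kappa$ in each equation and at most $\kappa$ using each sector. A set of at most $n_1$ cells that obeys these limits fills at most a quarter of the equations and a quarter of the sectors. So there are at least $J_0n_0/8=e^{L-o(L)}$ cells that can be added to it without breaking the limits. In particular, configurations exist.

In Case 0, take one model for each configuration, obtained from $A^0$ by placing a shifted copy of $\mu v$ in each of its cells.

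In Case 1, fix one configuration. Let $v^0$ be zero at $a$ and equal to $1+|v|_\infty$ elsewhere in the slot. Place either $\mu v^0$ or $\mu(v^0+v)$ in each cell, which gives $2^{n_1}$ models.

In both cases the models have distinct supports and at most $s$ coefficients per equation. They satisfy $\|A-A^0\|_\bullet\le Cs\mu=o(1/L)$, so they belong to $\mathcal A(\mu)$. A *neighbour* of a model is a member of the family obtained by moving one cell in Case 0, or by switching one cell in Case 1.

*Step 2: likelihood ratios.* Fix a true model in the family. For a cell $\alpha$ in equation $i$, with shifted vector $v_\alpha$, put
$$x_{t\alpha}=\frac{v_\alpha^\top X_t}{\sqrt T\|v\|_{\Gamma^0}}\,e_i,\qquad \xi_\alpha=\sum_tx_{t\alpha}^\top U_t,\qquad g_{\alpha\alpha'}=\sum_tx_{t\alpha}^\top x_{t\alpha'} .$$
Different slots have baseline covariance $O(e^{-cL})$. By Lemma 6.1(i) and (6.6), there is an event $\mathcal H$ of probability at least $1-e^{-10L}$ on which
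$$g_{\alpha\alpha'}=\mathbf 1\{\alpha=\alpha'\}+o(1/L)\qquad\text{for all }\alpha,\alpha'.\tag{6.8}$$

The initial values $X_1\sim\mathrm N(0,\Gamma)$ contribute little to the likelihood ratios. For a neighbour with covariance $\Gamma'$ and spectral density $f'$, Parseval's identity gives
$$\|\Gamma-\Gamma'\|_F^2\le P\int\|f-f'\|_F^2\le CP\mu^2=o(L),$$
where the integral is the average over the unit circle. Also $\|\Gamma-\Gamma'\|=o(1)$. The log likelihood ratio of $X_1$ is thus $\frac12\sum_j\{\log(1+\rho_j)-\rho_j\chi_j\}$, with independent $\chi^2_1$ variables $\chi_j$, $\max|\rho_j|=o(1)$ and $\sum\rho_j^2=o(L)$. By the Hanson–Wright inequality, it is $o_p(L)$ uniformly over the at most $e^{2L}$ neighbours.

Consequently, up to a uniform $o_p(L)$, the log likelihood ratio of a neighbour against the truth is
$$d(\xi_\alpha-\xi_{\alpha'})-d^2\ \text{ for a move from }\alpha'\text{ to }\alpha,\qquad \pm d\,\xi_\alpha-d^2/2\ \text{ for a switch at }\alpha .\tag{6.9}$$
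The sign is determined by the true model.

*Step 3: the largest score.* Fix $\varepsilon'>0$ and a deterministic nonempty set of $n'\le e^L$ cells, with deterministic signs that we absorb into $x_{t\alpha}$. We claim that
$$\mathsf P\big(\max_\alpha\xi_\alpha\ge\sqrt{2\log n'}-2\varepsilon'\sqrt L\big)\to1 .\tag{6.10}$$
Put $y=\sqrt{2\log n'}-\varepsilon'\sqrt L$. If $y\le0$, one cell suffices, because $\xi_\alpha=O_p(1)$.

Suppose $y>0$. Replace $x_{t\alpha}$ by zero once $\sum_{t'\le t}|x_{t'\alpha}|_2^2$ exceeds $2$. This change is predictable and has no effect on $\mathcal H$. The variables $W_\alpha=\exp(y\xi_\alpha-y^2g_{\alpha\alpha}/2)$ then satisfy $\mathsf EW_\alpha=1$ and $\mathsf EW_\alpha^2\le e^{2y^2}\le e^{4L}$. Hence $\mathsf EW_\alpha\mathbf 1_{\mathcal H^c}\to0$.

Under the measure $W_\alpha\,d\mathsf P$, the variable $\xi_\alpha-yg_{\alpha\alpha}$ is a martingale sum with variance at most $2$. So the events
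$$E_\alpha=\mathcal H\cap\{|\xi_\alpha-yg_{\alpha\alpha}|\le L^{1/4}\}$$
satisfy $\mathsf EW_\alpha\mathbf 1_{E_\alpha}\to1$.

For $\alpha\ne\alpha'$, the product $W_\alpha W_{\alpha'}\exp(-y^2g_{\alpha\alpha'})$ has mean one. By (6.8), $\mathsf EW_\alpha W_{\alpha'}\mathbf 1_{\mathcal H}\le1+o(1)$. On $E_\alpha$,
$$W_\alpha\le e^{y^2/2+o(L)}\le n'e^{-\varepsilon'^2L/2+o(L)}=o(n').$$
The average $\bar W$ of the $W_\alpha\mathbf 1_{E_\alpha}$ therefore has $\mathsf E\bar W\to1$ and $\mathsf E\bar W^2\le1+o(1)$. Thus $\mathsf P(\bar W>0)\to1$, which proves (6.10).

*Step 4: conclusion.* In Case 0, apply (6.10) to the cells that can be added, and with negative signs to the $n_1$ occupied cells. In Case 1, apply it to the occupied cells with the signs in (6.9). The largest log likelihood ratio is then at least
$$d(\sqrt{2L}+\sqrt{2\ell}-d)-C\varepsilon'L\qquad\text{or}\qquad d(\sqrt{2\ell}-d/2)-C\varepsilon'L,$$
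respectively, with probability tending to one uniformly over the family. By (6.7), this exceeds $cL$ for small $\varepsilon'$.

On that event the true density satisfies $p_A\le e^{-cL}\sum_{A'}p_{A'}$. The sets on which a selector returns the supports of different models are disjoint. Integrating over these sets and averaging over $A$ bounds the average probability of success by $e^{-cL}+o(1)$. $\square$

**Proof of Theorem 3.3.**

*Step 1: separating the blocks.* The process $X_t$ is a Gaussian Markov chain. Write $\mathsf E(X_{t+P}\mid X_t)=\Phi X_t$. The covariance of $2P$ consecutive observations is at least $I/K$, so its Schur complement satisfies
$$\Gamma-\Phi\Gamma\Phi^\top\succeq I/K\succeq\Gamma/K^2 .$$
Put $\rho=1-K^{-2}$. Then $\|\Gamma^{-1/2}\Phi\Gamma^{1/2}\|^2\le\rho$, and the mutual information between $X_t$ and $X_{t+jP}$ is at most $-\frac N2\log(1-\rho^j)$.

By Pinsker's inequality and the Markov property, for large $C_2$ the joint law of the blocks is within $1/(2T)$ in total variation of the product of their laws. We may therefore treat the blocks as independent.

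We apply Lemma 6.1 with $x=6L'$, conditionally on the blocks already used. The condition on $T$ ensures that the blocks fit in the sample and that $Px\le n$ for each of them. We use the lemma at most $CN^2M^2$ times, so the total probability of failure is at most $1/(2T)$.

*Step 2: the first phase.* Put $W=I-\Gamma/K$, so that $\|W\|\le\rho$. Assumption 2.1 gives $|\beta|_2\le\sqrt K$. While $|b^j-\beta|_2\le\sqrt K$, parts (i) and (iii) of Lemma 6.1 show that the score is $\Gamma(\beta-b^j)+\nu$ with $|\nu|_\infty\le\lambda_1$.

The vector to be thresholded is then $\beta+W(b^j-\beta)+\nu/K$. Soft thresholding is 1-Lipschitz, and it maps $\beta+\nu/K$ to within $2\lambda_1\sqrt s/K$ of $\beta$. Hence
$$|b^{j+1}-\beta|_2\le\rho|b^j-\beta|_2+2\lambda_1\sqrt s/K .$$
The condition on $T$ keeps these errors at most $\sqrt K$. For large $C_1$ we obtain $|\tilde\beta-\beta|_2\le C\sqrt{sML'/T}$.

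*Step 3: the second phase.* The argument of $\psi$ at step $j$ is $\beta+W(c^j-\beta)+\nu_j/K$, where
$$\nu_j=\{\hat g-\Gamma(\beta-\tilde\beta)\}-(G_j-\Gamma)(c^j-\tilde\beta).$$
Let $\Pi$ be the coordinate projection on $S$. Using the same vectors $\nu_j$, define
$$o^0=\beta,\qquad x^j=\beta+W(o^j-\beta)+\nu_j/K,\qquad o^{j+1}=\Pi x^j .$$
Then
$$x^j-\beta=K^{-1}\sum_{h\le j}(W\Pi)^{j-h}\nu_h .\tag{6.11}$$
We prove by induction that
$$|o^j-\beta|_\infty\le\tau,\qquad |c^j-o^j|_2\le(1-K^{-2}/2)^j\,|\tilde\beta-\beta|_2 .\tag{6.12}$$

This holds for $j=0$. Suppose it holds up to $j$. For $h\le j$, the condition on $T$ gives
$$|c^h-\tilde\beta|_2\le2|\tilde\beta-\beta|_2+\sqrt s\,\tau\le(PM)^{-1/2}.$$
Parts (ii) and (iii) of Lemma 6.1 then yield $|w^\top\nu_h|\le(\tau/K)|w|_2$ for large $C_4$, simultaneously for all rows $w^\top$ of the deterministic matrices $(W\Pi)^l$, $0\le l<M$. These rows have norm at most $\rho^l$. So (6.11) gives $|x^j-\beta|_\infty\le\tau$.

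The signal condition ensures that all nonzero coefficients are at least $(4K^2+2)\tau$ in absolute value. Hence $\psi(x^j)=o^{j+1}$. The Lipschitz constant of $\psi$ is $(1-K^{-2}/2)^{-1}$, so
$$|c^{j+1}-o^{j+1}|_2\le\frac{\rho}{1-K^{-2}/2}\,|c^j-o^j|_2\le(1-K^{-2}/2)\,|c^j-o^j|_2 .$$
This proves (6.12).

For large $C_1$, (6.12) gives $|c^{M-1}-o^{M-1}|_2\le\tau$. The last argument of $\psi$ is then within $2\tau$ of $\beta$ in every coordinate. Therefore $c^M$ has support $S$, and $|c^M-\beta|_\infty\le2\tau$. $\square$
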